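\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\Ssym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Nb}{\mathcal N}
\newcommand{\OFAS}{\textnormal{OFAS}}
\newcommand{\CAOFAS}{\textnormal{CA-OFAS}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Iteration Lower Bounds for One-Factorization Long-Step Arc-Search Methods and a Polynomial Separation by Curvature Amplification in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-factorization arc-search method (\OFAS) of Yamashita and Yang and its curvature-amplified variant (\CAOFAS) compute a post-arc corrector with the factorization of the current iterate. On a semidefinite program (SDP) of order $n$, both reduce the homogeneous complementarity and residuals by a factor $e^{L}$ in $O(nL)$ iterations.
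We show that the dependence on $n$ cannot be improved. For every fixed choice of parameters, both methods can need $\Omega(n)$ iterations from the standard initial point to gain a factor of two.
We then show that the amplification factor $\eta$ changes the worst-case exponent if the longest admissible step is always taken. For $\eta=1$, the worst case is $\Theta(nL)$ for $L$ between a constant and $\sqrt n$. Every fixed $\eta>1$ gives $O(n^{3/4}L)$, with the same linear systems and the same acceptance test. The exponent $3/4$ is sharp as a guarantee for a single iteration.
Finally, we give SDPs on which every sequence of admissible unamplified steps needs $\Omega(n^{1/4}L)$ iterations, whereas \CAOFAS{} needs $O(L)$ if it uses the published parameter values and always includes the undamped amplified candidate among its trials.
\end{abstract}

\section{Introduction}

Long-step primal--dual interior-point methods keep each complementarity product above a fixed fraction of the average. For a linear program (LP) with $n$ variables or a semidefinite program (SDP) of order $n$, the classical methods of this type reduce the duality gap by a factor $e^L$ in $O(nL)$ iterations \cite{KMY,MTY,MZ}. Arc-search methods replace the line search by a search along an ellipse built from two derivatives of a local path. If a corrector is then computed at the selected point, as in \cite{YaY}, a second Karush--Kuhn--Tucker (KKT) matrix has to be factorized.

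Yamashita and Yang \cite{YY} removed this second factorization. Their one-factorization arc-search method (\OFAS) assembles the corrector from directions computed at the current iterate. Their curvature-amplified variant (\CAOFAS) also tries a longer step in which the second-order term is multiplied by a factor $\eta>1$. They proved an $O(nL)$ bound for both methods in a homogeneous self-dual (HSD) embedding. Amplification helped in their experiments, but their analysis shows only that it preserves the bound. This leaves open whether the bound is attained and whether amplification can improve it.

Earlier lower bounds do not answer these questions. Todd and Ye \cite{TY} showed that a broad class of long-step LP methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi, and Terlaky \cite{DNT} obtained order $\sqrt n$, up to logarithmic factors, for methods that follow the central path closely. The exponential bound of \cite{ABGJ} concerns strong polynomiality and needs a very large $L$. Cartis \cite{Cartis} showed that an overly influential second-order corrector can make a Mehrotra-type method fail.

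Better upper bounds are known for other directions or neighborhoods. The second-order method of Hung and Ye \cite{HY} needs $O(n^{3/4}L)$ iterations for LP. It includes the centering term in its Taylor expansion, which \OFAS{} does not. The bound $O(\sqrt nL)$ is reached by methods of growing order \cite{LP} and by methods that use a different wide neighborhood \cite{AZ,LT}. Weights on correctors were studied computationally in \cite{CG}. The exponent $3/4$ below is therefore not new in itself. What is new is that one scalar weight separates it from an exponent that is exactly $1$.

The mechanism is a cross term between the arc and the corrector, which remains because the corrector is linearized at the old point. On the boundary of the neighborhood, a corrector damped by $\beta$ gains centrality of order $\beta$. In our examples, the cross term costs order $n\beta\sigma$, where $1-\sigma$ is the reduction factor of the step. Damping cannot remove the resulting restriction $\sigma=O(1/n)$. Amplification adds a positive semidefinite square that absorbs the cross term.

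We obtain three results, in which all algorithmic parameters are fixed independently of $n$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \OFAS{} and \CAOFAS{} can need $\Omega(n)$ iterations to halve the progress measure from the standard initial point. This holds for all parameter values, preliminary candidate rules, and activation rules (Theorem~\ref{thm:published}).
\item Suppose that every iteration takes the longest admissible step with amplification factor $\eta$. For $\eta=1$, the worst case is $\Theta(nL)$ in the range $L_0\le L\le\sqrt n$, where $L_0$ is a constant (Theorem~\ref{thm:ls1}). For every $\eta>1$, it is $O(n^{3/4}L)$ (Theorem~\ref{thm:lseta}), and the guaranteed step of order $n^{-3/4}$ cannot be enlarged (Proposition~\ref{prop:sharp}).
\item On an explicit family, every sequence of admissible \OFAS{} steps needs $\Omega(n^{1/4}L)$ iterations. On the same family, \CAOFAS{} needs $O(L)$ iterations if it uses the parameter values of \cite{YY} and always includes the undamped amplified candidate among its trials (Theorem~\ref{thm:speedup}).
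\end{enumerate}

Section~\ref{sec:setting} describes the candidates and the selection rules. Section~\ref{sec:model} constructs SDPs on which the iteration reduces to scalar equations. Sections~\ref{sec:published}--\ref{sec:speedup} prove (i)--(iii), and Section~\ref{sec:conclusion} states what remains open. Two technical proofs are in the appendix.

\section{One-Factorization Candidates and Selection Rules}
\label{sec:setting}

\subsection{The HSD Setting and the Search Directions}

We follow \cite{YY}. The primal problem is to minimize $C\bullet X$ subject to $\A(X)=b$ and $X\succeq O$, where $X\in\Ssym^n$ and $\A$ is surjective. Let $\nu:=n+1$. For $W=(X,y,S,\tau,\kappa)$, define
\[
 \mu(W):=\frac{X\bullet S+\tau\kappa}{\nu},\qquad
 \Psi(W):=\bigl(\A(X)-b\tau,\ \A^*(y)+S-C\tau,\ C\bullet X-b^Ty+\kappa\bigr).
\]
The progress measure $\mathcal Q(W)$ is the maximum of $\mu(W)$ and the norms of the three components of $\Psi(W)$. A point is interior if $X,S\succ O$ and $\tau,\kappa>0$. Every run starts at $W_0=(I,0,I,1,1)$. We denote by $K(L)$ the first index $k$ with $\mathcal Q(W_k)\le e^{-L}\mathcal Q(W_0)$, where $L\ge\log2$.

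Fix an interior point $W$, write $\mu:=\mu(W)$, and let $M\succ O$ satisfy $M^2XM^2=S$. The Nesterov--Todd (NT) coordinates of $D=(D_X,d_y,D_S,d_\tau,d_\kappa)$ are the matrices
\[
 P(D):=\Diag\bigl(MD_XM,\sqrt{\kappa/\tau}\,d_\tau\bigr),\qquad
 R(D):=\Diag\bigl(M^{-1}D_SM^{-1},\sqrt{\tau/\kappa}\,d_\kappa\bigr)
\]
of order $\nu$. Let $\bar I$ be the identity of that order, and set
\[
 \Phi(D):=\tfrac12\bigl(P(D)R(D)+R(D)P(D)\bigr),\qquad
 \mathcal B(D,D'):=\Phi(D+D')-\Phi(D)-\Phi(D').
\]
We have $P(W)=R(W)=:Q$, and we put $H:=\Phi(W)=Q^2$. For $0<\gamma<1$, the wide neighborhood $\Nb(\gamma)$ consists of the interior points with $H\succeq\gamma\mu\bar I$.

The KKT operator is $\mathcal L[D]:=(\Psi(D),\mathcal B(W,D))$. With $\mathcal G(\Delta):=\mathcal L^{-1}(0,-\Delta)$, the five directions are
\begin{equation}
\begin{gathered}
 \dot W:=\mathcal L^{-1}(\Psi(W),H),\qquad
 \ddot W:=2\mathcal G(\Phi(\dot W)),\qquad
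 D^{\rm cen}:=\mathcal G(H-\mu\bar I),\\
 D^{\rm mix}:=\mathcal G(\mathcal B(-\dot W,\ddot W)),\qquad
 D^{\rm rem}:=\mathcal G(\Phi(\ddot W)-\Phi(\dot W)).
\end{gathered}
\label{eq:directions}
\end{equation}
The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that may depend on the algorithmic parameters, but not on $n$ or $L$. We use the following results of \cite{YY}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $\mathcal L$ is nonsingular \cite[Lemma~3.3]{YY}.
\item If $\Psi(D)=0$, then $\Tr\Phi(D)=0$ \cite[Lemma~4.1]{YY}.
\item An interior point $W^+$ with $\Phi(W^+)\succeq\gamma\mu(W^+)\bar I$ lies in $\Nb(\gamma)$ \cite[Lemma~4.2]{YY}.
\item Let $|D|^2:=\|P(D)\|_F^2+\|R(D)\|_F^2$. If $W\in\Nb(\gamma)$, then by \cite[Proposition~4.3]{YY},
\[
 |\dot W|,\,|D^{\rm cen}|\lesssim\sqrt{\nu\mu},\qquad
 |\ddot W|\lesssim\nu\sqrt\mu,\qquad
 |D^{\rm mix}|\lesssim\nu^{3/2}\sqrt\mu,\qquad
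 |D^{\rm rem}|\lesssim\nu^2\sqrt\mu.
\]
\end{enumerate}

\subsection{Exact Identities for the Candidates}

Fix $\sigma_{\max}\in(0,1)$. Let $\eta\ge1$, $\sigma\in[0,\sigma_{\max}]$, $\rho\in\{1,\frac12,\frac14,\frac18\}$, and $\beta\in[0,1]$. Put $\psi:=1-\sqrt{1-\sigma^2}$ and $\theta:=\eta\psi$, so that $\sigma^2=2\psi-\psi^2$ and $\sigma^2/2\le\psi\le\sigma^2$. The \emph{$\eta$-candidate} with parameters $(\sigma,\rho,\beta)$ is $W^+:=W+Z$, where $Z:=U+\beta D$ and
\begin{equation}
\begin{aligned}
 U&:=-\sigma\dot W+\theta\ddot W,\\
 D&:=\rho(1-\sigma)D^{\rm cen}+\sigma\theta D^{\rm mix}+\theta^2D^{\rm rem}
      +\tfrac12(\sigma^2-2\theta+\theta^2)\ddot W.
\end{aligned}
\label{eq:candidate}
\end{equation}
The last term vanishes for $\eta=1$.

\begin{lemma}[Complementarity of a candidate]
\label{lem:identity}
We have $\Psi(W^+)=(1-\sigma)\Psi(W)$, $\mu(W^+)=(1-\sigma)\mu$, and
\begin{equation}
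\begin{aligned}
 \Phi(W^+)&=(1-\sigma)\bigl\{(1-\beta\rho)H+\beta\rho\mu\bar I\bigr\}+\mathcal R,\\
 \mathcal R&:=\Phi(Z)-\beta\Phi(U)-2(1-\beta)\theta\,\Phi(\dot W).
\end{aligned}
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
The residual identity follows from \eqref{eq:directions}, and so do
\[
 \mathcal B(W,U)=-\sigma H-2\theta\Phi(\dot W),\qquad
 \mathcal B(W,D)=\rho(1-\sigma)(\mu\bar I-H)-\Phi(U)+2\theta\Phi(\dot W).
\]
Substitution into $\Phi(W^+)=H+\mathcal B(W,Z)+\Phi(Z)$ gives \eqref{eq:identity}. If $\Psi(Y)=s\Psi(W)$ and $\Tr\mathcal B(W,Y)=s\nu\mu$, then (F2) gives $0=\Tr\Phi(Y-sW)=\Tr\Phi(Y)$. Apply this to $\dot W$ with $s=1$, and then to $U$ and $Z$ with $s=-\sigma$. It follows that $\Tr\mathcal R=0$, and hence $\mu(W^+)=(1-\sigma)\mu$.
\end{proof}

In \cite{YY}, the corrector contains a further term $\zeta\mathcal G(-\bar I)$, where $\zeta$ is chosen so that $\mu(W^+)=(1-\sigma)\mu$ at $\beta=1$. Since $W^+-(1-\sigma)W$ has zero residual, (F2) shows that this term changes $\mu(W^+)$ by $(1-\sigma)\zeta$. Thus $\zeta=0$ is the unique choice, and \eqref{eq:candidate} gives exactly the candidates of \OFAS{} and \CAOFAS. The quantities in the progress test of \cite{YY} are all multiplied by $1-\sigma$. Its acceptance conditions (C1) and (C4) therefore always hold. The other two say that a candidate is \emph{admissible} if
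\[
 W^+\text{ is interior}\qquad\text{and}\qquad\Phi(W^+)\succeq\gamma(1-\sigma)\mu\bar I.
\]
Along any run, $\mathcal Q(W_k)/\mathcal Q(W_0)=\mu(W_k)=\prod_{i<k}(1-\sigma_i)$.

\subsection{Selection Rules}

\OFAS{} first tests preliminary $1$-candidates with $\sigma\ge\sigma^{\rm pre}$, where $0<\sigma^{\rm pre}\le\sigma_{\max}$. If none is admissible, it sets $\rho=1/8$ and tests fallback pairs $(j,\ell)$, which stand for $\sigma=\sigma_{\max}2^{-j}$ and $\beta=2^{-\ell}$. The pairs are ordered by $\max\{j,\ell\}$, then by $j$, and then by $\ell$. The first admissible pair is taken.

\CAOFAS{} computes the \OFAS{} step, with value $\sigma_{\rm OFAS}$. If amplification is activated and $\sigma_{\rm OFAS}<\sigma_{\max}$, it tests $\eta$-candidates with $\sigma=\min\{\sigma_{\max},\sigma_{\rm OFAS}+\Delta_\sigma\}$, the same $\rho$, and a prescribed list of values of $\beta$. Here $\eta>1$ and $\Delta_\sigma>0$ are fixed. The first admissible one, if there is any, replaces the \OFAS{} step.

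To isolate the effect of $\eta$, we also consider the \emph{longest-step method} $\LS(\eta)$. It takes an admissible $\eta$-candidate with the largest $\sigma$, and among these one with the largest $\beta$. The maxima exist. Indeed, $\sigma=\beta=0$ is admissible, and the admissible set is closed because $\Phi(W^+)\succ O$ forces $P(W^+)$ and $R(W^+)$ to be nonsingular.

\section{SDPs with Scalar Iteration Equations}
\label{sec:model}

We combine two familiar devices: the $2\times2$ matrix representation of a convex quadratic inequality \cite{BN} and the repetition of constraints \cite{DNT}.

\subsection{Balanced Lists of Blocks}

Let $X_1,\dots,X_{n/2}:\R^d\to\Ssym^2$ be a list of affine maps, consisting of $d$ distinct maps with repetitions. Put $h_i:=\det X_i$, and let $q_i$ be the quadratic part of $h_i$. We call the list \emph{balanced} if $\sum_iq_i=0$. In that case, the average $\mu(x)$ of the $h_i(x)$ is affine in $x$. With $\adj$ denoting the adjugate, define
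\[
 X(x):=\Diag(X_i(x)),\qquad S(x):=\Diag(\adj X_i(x)).
\]
The SDP of the list has $C:=S(0)$. Its constraints $\A(X)=b$ are independent equations that define the affine space $X(\R^d)$.

\begin{lemma}[Reduction to determinants]
\label{lem:reduction}
For a balanced list, there is a linear map $y(x)$ such that $W(x):=(X(x),y(x),S(x),1,\mu(x))$ satisfies $\mu(W(x))=\mu(x)$ and $\Psi(W(x))=(0,O,\nu\mu(x))$.

Suppose that $W(x)$ is interior and that the Jacobian of the $d$ distinct functions $h_i$ is nonsingular at $x$. Then the directions \eqref{eq:directions} at $W(x)$ are parallel to the affine space $W(\R^d)$. In the NT coordinates of $W(x)$,
\begin{equation}
 \Phi(W(x'))=\Diag\bigl(h_1(x')I_2,\dots,h_{n/2}(x')I_2,\ \mu(x')\bigr)\qquad(x'\in\R^d).
 \label{eq:scalar}
\end{equation}
\end{lemma}

\begin{proof}
On $\Ssym^2$, the adjugate is linear and $Y\bullet\adj Y'=\det(Y+Y')-\det Y-\det Y'$. Balance therefore makes $S(x)-S(0)$ orthogonal to $\ker\A$. Hence $\A^*(y(x))+S(x)=C$ for a linear map $y(x)$. Since $C\bullet X-b^Ty=X\bullet S=n\mu(x)$, the first assertion follows.

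The matrix $M$ is block diagonal, and its blocks satisfy $\det M_i=1$ because $\det X_i=\det\adj X_i$. Thus $M_i^{-1}(\adj Y)M_i^{-1}=\adj(M_iYM_i)$ for $Y\in\Ssym^2$. This proves \eqref{eq:scalar}.

Let $W'$ be the linear part of $x\mapsto W(x)$. For $\delta\in\R^d$, put $\Delta_i:=h_i'(x)\delta$, and let $\bar\Delta$ be the average of these numbers. By \eqref{eq:scalar},
\[
 \mathcal L[W'\delta]=\bigl((0,O,\nu\bar\Delta),\ \Diag(\Delta_iI_2,\bar\Delta)\bigr),\qquad
 \Phi(W'\delta)=\Diag(q_i(\delta)I_2,0).
\]
Every family $(\Delta_i)$ that agrees on copies of a block arises from some $\delta$. The right-hand side for $\dot W$ has this form with $\Delta_i=h_i(x)$. By balance, the other right-hand sides in \eqref{eq:directions} successively have this form with $\bar\Delta=0$. Now (F1) completes the proof.
\end{proof}

Every candidate is thus a point $W(x^+)$. Let $r_i:=h_i/\mu$ be the \emph{normalized product} of block $i$. We say that this block \emph{accepts} the candidate if $X_i(x^+)\succ O$ and $r_i^+\ge\gamma$. A candidate is admissible exactly when all blocks accept it.

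For a linear form $f$ on $\R^d$, its \emph{jet} $(u,v,w,t,p)$ lists the values of $f$ on the vectors that represent $-\dot W$, $\ddot W$, $D^{\rm mix}$, $D^{\rm rem}$, and $D^{\rm cen}$. Put
\begin{equation}
\begin{aligned}
 U_f&:=\sigma u+\theta v,\qquad
 D_f:=\rho(1-\sigma)p+\sigma\theta w+\theta^2t+\tfrac12(\sigma^2-2\theta+\theta^2)v,\\
 E_f&:=(U_f+\beta D_f)^2-\beta U_f^2-2(1-\beta)\theta u^2\\
    &\phantom{:}=(1-\beta)(U_f^2-2\theta u^2)+2\beta U_fD_f+\beta^2D_f^2.
\end{aligned}
\label{eq:loss}
\end{equation}
By Lemma~\ref{lem:identity}, a block with quadratic part $\pm f^2$ obeys
\begin{equation}
 r^+=r+\beta\rho(1-r)\pm\frac{E_f}{(1-\sigma)\mu}.
 \label{eq:recursion}
\end{equation}

We call a jet \emph{blocking} if $u>0$, $p>0$, $2v>\sigma_{\max}u$, and $w>|t|$. These jets form an open set.

\begin{lemma}[Loss for a blocking jet]
\label{lem:blocking}
For $1$-candidates, uniformly on each compact set of blocking jets,
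\[
 U_f\asymp\sigma,\qquad D_f\asymp1,\qquad U_f^2-2\psi u^2\asymp\sigma^3,\qquad
 E_f\asymp\beta\sigma+\beta^2+\sigma^3.
\]
\end{lemma}

\begin{proof}
The first estimate is immediate, and the second follows from $\sigma\psi w+\psi^2t\ge0$. The third follows from $\psi\le\sigma_{\max}\sigma$ and
\begin{equation}
 U_f^2-2\psi u^2=\psi u(2\sigma v-\psi u)+\psi^2v^2.
 \label{eq:cubic}
\end{equation}
Then \eqref{eq:loss} gives $E_f\asymp(1-\beta)\sigma^3+\beta\sigma+\beta^2$. The last estimate follows because $\beta\sigma^3\le\beta\sigma$.
\end{proof}

\subsection{Drivers and Sensors}

We mainly use two kinds of blocks, each with one variable of its own. A \emph{driver} of curvature $\lambda\in(0,\frac14]$ is
\[
 \Diag\bigl(1+az,\ 1+(1-a)z\bigr),\qquad a(1-a)=\lambda,\qquad h=1+z+\lambda z^2.
\]
A \emph{sensor} with input $f$, a linear form in the driver variables, is
\[
 \begin{pmatrix}1&f\\ f&1+e\end{pmatrix},\qquad h=1+e-f^2.
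\]
A sensor obeys \eqref{eq:recursion} with the minus sign and accepts exactly when $r^+\ge\gamma$. For a balanced list of such blocks, $W(0)=W_0$. Both the primal and the dual SDP are strictly feasible, so all assumptions of \cite{YY} hold.

When a driver is positive definite, $J:=1+2\lambda z$ is positive, and
\begin{equation}
 J^2=1-4\lambda+4\lambda h.
 \label{eq:J}
\end{equation}
The Jacobian in Lemma~\ref{lem:reduction} is then triangular and nonsingular. By \eqref{eq:directions}, the jet of $z$ is
\begin{equation}
 \left(-\frac hJ,\ \ -\frac{2\lambda h^2}{J^3},\ \ -\frac{4\lambda^2h^3}{J^5},\ \
 \frac{\lambda h^2}{J^3}-\frac{4\lambda^3h^4}{J^7},\ \ \frac{\mu-h}{J}\right).
 \label{eq:jet}
\end{equation}
Hence sensors affect drivers only by rejecting candidates.

\begin{lemma}[Completion to a balanced list]
\label{lem:completion}
Fix finitely many drivers, linear forms $\phi,f_1,\dots,f_s$ in their variables, and $\delta_0>0$. For every large even $n$, there are an integer $N\asymp n$ and a balanced list of $n/2$ blocks consisting of
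\begin{enumerate}[label=\textup{(\roman*)}]
\item one \emph{critical} sensor with input $\sqrt N\phi$;
\item copies of the drivers and of sensors with inputs $f_1,\dots,f_s$;
\item copies of \emph{auxiliary} sensors, whose inputs have norm at most $\delta_0$ and come from a finite set independent of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $m_1$, the form $m_1\sum_i\lambda_iz_i^2-\phi^2-\sum_if_i^2$ is positive definite. Write it as $\sum_l\tilde f_l^2$, and choose an integer $m_2$ with $\|\tilde f_l\|\le\delta_0\sqrt{m_2}$ for all $l$. Take $m_1N$ copies of each driver, $N$ copies of each sensor $f_i$, $m_2N$ copies of each sensor $\tilde f_l/\sqrt{m_2}$, and the critical sensor. This list is balanced. Choose $N$ as large as possible, and fill the remaining places with copies of a sensor with input $0$.
\end{proof}

\section{A Linear Lower Bound for OFAS and CA-OFAS}
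\label{sec:published}

\begin{theorem}[Tightness of the dependence on $n$]
\label{thm:published}
Fix $\gamma\in(0,1)$, $0<\sigma^{\rm pre}\le\sigma_{\max}<1$, $\eta>1$, and $\Delta_\sigma>0$. There is $c>0$ such that, for every large even $n$, some strictly primal--dual feasible SDP of order $n$ has the following property. For every preliminary rule, activation rule, and list of damping values, both \OFAS{} and \CAOFAS{} satisfy
\[
 \mathcal Q(W_k)\ge\tfrac12\mathcal Q(W_0)\qquad(0\le k\le cn).
\]
\end{theorem}

We force a first step that moves the drivers off the central path without affecting the critical sensor. After this step, the jet of $\phi$ is blocking.

Set $\underline\sigma:=\min\{\sigma^{\rm pre},\Delta_\sigma,1/2\}$. A $1$-candidate or $\eta$-candidate is called \emph{large} if $\sigma\ge\underline\sigma$. All preliminary and amplified candidates are large. Choose $j_*$ with $\sigma_*:=\sigma_{\max}2^{-j_*}\le\underline\sigma/2$, let $\psi_*$ be the corresponding value of $\psi$, and put $\mu_1:=1-\sigma_*\ge3/4$. Let $W_1$ be the candidate at $W_0$ given by the fallback pair $(j_*,0)$. Every jet at $W_0$ has $p=0$.

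\begin{lemma}[Prescribing two jets]
\label{lem:interpolation}
There are nine drivers that are positive definite with $r>\gamma$ at $W_1$ and have the following property. The entries $(u,v,w,t)$ at $W_0$ and $(u,v,w,t,p)$ at $W_1$ can be given any nine values by a suitable linear form in the driver variables.
\end{lemma}

The proof is in Appendix~\ref{app:interpolation}.

\begin{proof}[Proof of Theorem~\ref{thm:published}]
Use Lemma~\ref{lem:interpolation} to choose $f_1,f_2,\phi$ whose jets at $W_0$ are, respectively,
\[
 \frac1{\psi_*}\bigl(0,1,0,-\tfrac12,0\bigr),\qquad
 \frac{\sqrt{(1-\gamma)\mu_1/2}}{\sigma_*\psi_*}\,(0,0,1,0,0),\qquad (0,0,0,0,0).
\]
Require also that $\phi$ have the blocking jet $(1,\,3/\underline\sigma,\,3/\underline\sigma^2,\,0,\,1)$ at $W_1$. Apply Lemma~\ref{lem:completion} with $\delta_0$ so small that all auxiliary sensors have $r>\gamma$ at $W_1$.

\emph{Step 1: the first iterate is $W_1$.}
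At $W_0$, a sensor with input $f$ accepts if and only if $E_f\le(1-\gamma)(1-\sigma)$. By \eqref{eq:loss},
\[
 E_{f_1}=\frac{\{(1-\beta)\theta+\beta\sigma^2/2\}^2-\beta\theta^2}{\psi_*^2},\qquad
 E_{f_2}=\frac{(1-\gamma)\mu_1}{2}\left(\frac{\beta\sigma\theta}{\sigma_*\psi_*}\right)^2,\qquad E_\phi=0.
\]
Suppose that $\sigma\ge2\sigma_*$. Since $\psi/\sigma^2$ increases with $\sigma$, we have $\theta\ge4\psi_*$. If $\beta\le1/4$, then $E_{f_1}\ge5$. If $\beta\ge1/4$, then $E_{f_2}\ge2(1-\gamma)\mu_1$. The candidate is rejected in both cases. This excludes all large candidates and all pairs with $j<j_*$.

The first remaining pair is $(j_*,0)$. For this pair, $E_{f_1}\le0$ and $E_{f_2}=(1-\gamma)\mu_1/2$. It is accepted, and every block has $r>\gamma$ at $W_1$. The critical sensor has $r=1$.

\emph{Step 2: large candidates are rejected near $W_1$.}
Consider a large candidate at $W_1$ and the prescribed jet of $\phi$. Then $\theta v^2\ge9/2$ and $\sigma w\ge v$, so
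\[
 U_\phi\ge\theta v>\sqrt{2\theta}\,u,\qquad D_\phi\ge\rho(1-\sigma)+\sigma\theta w-\theta v>0.
\]
By \eqref{eq:loss}, $E_\phi>0$ for every $\beta\in[0,1]$.

Let $\xi$ collect $\mu$, the driver variables, and the normalized products of the noncritical sensors. By \eqref{eq:recursion} and \eqref{eq:jet}, the updated vector $\xi^+$ is a smooth function of $\xi$ and the candidate parameters, and $\xi^+=\xi$ when $\sigma=\beta=0$. Neither this function nor the value $\xi_1$ at $W_1$ depends on $N$. By continuity and compactness, there are a closed ball $\mathcal U$ centered at $\xi_1$ and $\delta>0$, both independent of $N$, such that the following hold for $\xi\in\mathcal U$:
\begin{enumerate}[label=(\alph*)]
\item $1/2\le\mu\le1$, and the jet of $\phi$ is blocking;
\item $E_\phi\ge\delta$ for all large candidates;
\item all noncritical blocks accept every $1$-candidate with $\sigma,\beta\le\delta$;
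\item $\|\xi^+-\xi\|\lesssim\sigma+\beta$ for all $1$-candidates.
\end{enumerate}
The slack $g:=r-\gamma$ of the critical sensor obeys
\begin{equation}
 g^+=g+\beta\rho(1-\gamma-g)-\frac{NE_\phi}{(1-\sigma)\mu}.
 \label{eq:slack}
\end{equation}
As long as $\xi\in\mathcal U$, every tested candidate has $E_\phi\ge0$, so $0\le g\le1-\gamma$ is preserved. If $N\delta>1$, then (b) shows that all large candidates are rejected. Both methods therefore take the fallback step.

\emph{Step 3: the accepted pair satisfies $\sigma\lesssim\beta$.}
Let $\xi\in\mathcal U$, and let $(j,\ell)$ be accepted, with values $\sigma$ and $\beta$. The claim is clear if $\ell\le j$ or $2\beta>\delta$. Otherwise, the pair $(\ell-1,\ell-1)$ was tested earlier and rejected. Its damping is $2\beta$, and its step is at most $2\beta\le\delta$. By (c), it was the critical sensor that rejected it. Apply Lemma~\ref{lem:blocking} and \eqref{eq:slack} first to the accepted pair and then to the rejected pair. This gives
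\[
 N\beta\sigma\lesssim g+\beta\rho(1-\gamma-g)\le g+2\beta\rho(1-\gamma-g)\lesssim N\beta^2,
\]
which proves the claim.

\emph{Step 4: leaving $\mathcal U$ takes $\Omega(N)$ iterations.}
Suppose that $\xi_1,\dots,\xi_k\in\mathcal U$, and put $\Sigma:=\beta_1+\dots+\beta_k$. Summing \eqref{eq:slack} and using Lemma~\ref{lem:blocking}, we obtain $N\sum_{i=1}^k\beta_i^2\lesssim1+\Sigma$. The Cauchy--Schwarz inequality yields
\[
 \frac{\Sigma^2}{1+\Sigma}\lesssim\frac kN.
\]
By (d) and Step~3, $\|\xi_{k+1}-\xi_1\|\lesssim\Sigma$. Hence $\xi_{k+1}\in\mathcal U$ whenever $k/N$ is below a suitable positive constant. Induction, (a), and $N\asymp n$ complete the proof.
\end{proof}

Thus the contraction factor $1-\Theta(1/\nu)$ in \cite[Theorem~4.7 and Corollary~4.8]{YY} has the correct order.

\section{Longest Steps with and without Amplification}
\label{sec:longest}

In the preceding proof, amplification is of no use because \CAOFAS{} tries it only for steps of constant size. We now allow it at every step size.

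\subsection{Iteration Complexity without Amplification}

\begin{theorem}[Worst case of $\LS(1)$]
\label{thm:ls1}
Fix $\gamma,\sigma_{\max}\in(0,1)$, and put $L_0:=2\log(2/(1-\sigma_{\max}))$. The method $\LS(1)$ satisfies $K(L)\lesssim nL$ on every SDP. For every large even $n$, there is a strictly primal--dual feasible SDP of order $n$ on which $K(L)\asymp nL$ for all $L\in[L_0,\sqrt n]$.
\end{theorem}

\begin{proof}
By \cite[Proposition~4.5]{YY}, every point of $\Nb(\gamma)$ has an admissible $1$-candidate with $\sigma\gtrsim1/\nu$. This gives the upper bound.

For the lower bound, take two drivers with $\lambda_1=1/4$ and a small $\lambda_2$, and set $\phi:=Gz_2-z_1$ with $G$ defined below. Apply Lemma~\ref{lem:completion} with $s=0$. Write $\bar\sigma:=\sigma_{\max}$, let $\bar\psi$ be the corresponding value of $\psi$, and put $\mu_1:=1-\bar\sigma$.

\emph{Step 1: the first candidate.}
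Consider the candidate with $\sigma=\bar\sigma$ and $\beta=1$ at $W_0$. By \eqref{eq:jet},
\[
 a_i:=-U_{z_i}=\bar\sigma+2\lambda_i\bar\psi,\qquad
 a_i':=-(U_{z_i}+D_{z_i})=\bar\sigma+\lambda_ia_i^2.
\]
Choose $G:=(a_1+a_1')/(a_2+a_2')$. Then $E_\phi=(a_1'-Ga_2')^2-(a_1-Ga_2)^2=0$.

The number $\hat a:=2(1-\sqrt{\mu_1})$ is the smaller root of $a=\bar\sigma+a^2/4$, and the other root exceeds $2$. We have $a_1<2$ and $a_1'-a_1=\bar\psi(4\bar\sigma-3\bar\psi)/16>0$. Hence $a_1<\hat a$, and then $a_1'<\hat a$. The first driver becomes $(1-a_1'/2)I_2\succ O$, with normalized product $r_1^*>1$. As $\lambda_2\to0$, the second driver stays positive definite, its normalized product tends to $1$, and
\begin{equation}
 G\to G_0:=\frac{a_1+a_1'}{2\bar\sigma}<\frac{\hat a}{\bar\sigma}=\frac2{1+\sqrt{\mu_1}}<\frac1{\sqrt{\mu_1}}.
 \label{eq:G}
\end{equation}

\emph{Step 2: a region in which the jet is blocking for all $\mu\le\mu_1$.}
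By \eqref{eq:J} and \eqref{eq:jet}, the jet of $\phi$ divided by $\sqrt\mu$ equals
\[
 \Bigl(\sqrt{r_1}-G\sqrt\mu\,r_2,\ \ \tfrac12\sqrt{r_1},\ \ \tfrac14\sqrt{r_1},\ \ -\tfrac3{16}\sqrt{r_1},\ \
 \frac{r_1-1}{\sqrt{r_1}}+G\sqrt\mu\,(1-r_2)\Bigr)+O(\lambda_2),
\]
uniformly for $0<\mu\le\mu_1$ and $0<r_2\le2$. Put $r_1=r_1^*$, $r_2=1$, and $G=G_0$ in the main term, and let $\mu$ range over $[0,\mu_1]$. By \eqref{eq:G}, this gives a compact segment of blocking jets.

For $\varrho\in(0,(1-\gamma)/2)$, let $\mathcal V$ be the set of interior points $W(x)$ such that $\mu\le\mu_1$, $|r_1-r_1^*|\le\varrho$, and $|r-1|\le\varrho$ for all other noncritical blocks. If $\varrho$ and $\lambda_2$ are small, the divided jets on $\mathcal V$ lie in one compact set of blocking jets. Fix such a $\varrho$. Then take $\lambda_2$ and $\delta_0$ so small that the candidate of Step~1 satisfies the conditions of $\mathcal V$ with $\varrho/2$ in place of $\varrho$. This candidate is admissible, so $\LS(1)$ selects it as $W_1$.

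On $\mathcal V$, both driver jets are $O(\sqrt\mu)$. By \eqref{eq:loss} and \eqref{eq:recursion}, every noncritical block satisfies
\begin{equation}
 |r^+-r|\lesssim\beta+\sigma^2.
 \label{eq:drift}
\end{equation}
Hence there is $\delta\in(0,\sigma_{\max})$, independent of $N$, such that these blocks accept whenever $\sigma,\beta\le\delta$. They remain positive definite because their determinants are positive on the whole square $[0,\delta]^2$ of parameters.

\emph{Step 3: the longest step.}
Suppose that $W_1,\dots,W_k\in\mathcal V$, and let $(\sigma_k,\rho_k,\beta_k)$ be selected at $W_k$. Let $F(\sigma,\beta)$ be the right-hand side of \eqref{eq:slack} for $\rho=\rho_k$. Lemma~\ref{lem:blocking} gives $E_\phi/\mu\asymp\beta\sigma+\beta^2+\sigma^3$. Since $g_1=1-\gamma$, we have $0\le g_k\le1-\gamma$. Acceptance implies
\begin{equation}
 \sigma_k^3+\beta_k^2\lesssim1/N,
 \label{eq:crude}
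\end{equation}
so $\sigma_k,\beta_k<\delta$ for large $N$. We must have $F(\sigma_k,\beta)\le0$ for all $\beta\in[0,\delta]$, since otherwise a slightly longer step would be admissible. In particular, $g_{k+1}=F(\sigma_k,\beta_k)=0$.

Now let $k\ge2$, so that $g_k=0$. By the upper bound, $\sigma_k>0$. Thus $F(\sigma_k,0)<0$ and $\beta_k>0$. The equation $F(\sigma_k,\beta_k)=0$ gives $N\beta_k\sigma_k\lesssim\beta_k$, that is,
\begin{equation}
 \sigma_k\lesssim1/N.
 \label{eq:short}
\end{equation}
The quadratic polynomial $F(\sigma_k,\cdot)$ has a local maximum with value zero at $\beta_k$. So $\beta_k$ is a double root. Comparing the constant and leading coefficients in \eqref{eq:loss}, we find
\begin{equation}
 \beta_k^2=\frac{U_\phi^2-2\psi u^2}{D_\phi^2}\lesssim\sigma_k^3\lesssim N^{-3}.
 \label{eq:weak}
\end{equation}

\emph{Step 4: counting iterations.}
By \eqref{eq:drift} and \eqref{eq:crude}, each noncritical normalized product changes by $O(N^{-1/2})$ in iteration $k=1$. By \eqref{eq:short} and \eqref{eq:weak}, it changes by $O(N^{-3/2})$ in each later iteration. By induction, there are constants $c,c'>0$ such that
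\[
 W_k\in\mathcal V\quad\text{and}\quad\mu(W_k)\ge\tfrac12\mu_1e^{-c'k/N}\qquad(1\le k\le cN^{3/2}).
\]
For $L\ge L_0$, it follows that $K(L)\ge\min\{cN^{3/2},NL/(2c')\}$. This has order $nL$ when $L\le\sqrt n$.
\end{proof}

The factor $L$ comes from \eqref{eq:weak}. The longest step uses so little centering that the first driver stays off the central path for $\Omega(n^{3/2})$ iterations.

\subsection{Iteration Complexity with Amplification}

\begin{theorem}[Admissible window for $\eta>1$]
\label{thm:lseta}
Fix $\gamma,\sigma_{\max}\in(0,1)$ and $\eta>1$. There are $b_\eta\in(0,1)$ and $c_\eta\in(0,\sigma_{\max})$ such that, for every SDP and every $W\in\Nb(\gamma)$, each $\eta$-candidate with
\[
 0\le\sigma\le c_\eta\nu^{-3/4},\qquad \frac{b_\eta}{2\nu}\le\beta\le\frac{b_\eta}{\nu}
\]
is admissible. Consequently, $\LS(\eta)$ satisfies $K(L)\lesssim n^{3/4}L$.
\end{theorem}

\begin{proof}
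In this proof, $\bar c$ denotes constants that depend only on $\gamma$ and $\eta$. Define $A:=(P+R)/2$ and $V:=(P-R)/2$, so that $\Phi(\cdot)=A(\cdot)^2-V(\cdot)^2$. The equation $\mathcal B(W,\dot W)=Q^2$ reads $QA(\dot W)+A(\dot W)Q=Q^2$, so $A(\dot W)=Q/2$. With $\dot V:=V(\dot W)$, we have $\Phi(\dot W)=H/4-\dot V^2$. Dropping two positive semidefinite squares from $\mathcal R$ gives
\begin{equation}
 \mathcal R\succeq2(1-\beta)\theta\,\dot V^2-V(Z)^2-A(U)^2-\tfrac12\theta H.
 \label{eq:Rlower}
\end{equation}

Write $Z=-\sigma\dot W+Y$, where $Y:=\theta\ddot W+\beta D$. Since $\sigma\le\nu^{-1/2}$ and $\theta\le\eta\sigma^2$, (F4) gives $|D|\le\bar c\sqrt{\nu\mu}$ and
\[
 |Y|^2\le\bar c\,(\sigma^4\nu^2+\beta^2\nu)\mu.
\]
For symmetric matrices $B_1,B_2$ and $s>0$, expanding $(s^{1/2}B_1-s^{-1/2}B_2)^2\succeq O$ shows that $(B_1+B_2)^2\preceq(1+s)B_1^2+(1+1/s)B_2^2$. With $s=(\eta-1)/2$ and $s=1$, respectively, we obtain
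\[
 V(Z)^2\preceq\frac{\eta+1}2\sigma^2\dot V^2+\bar c\,|Y|^2\bar I,\qquad
 A(U)^2\preceq\frac{\sigma^2}2H+2\theta^2|\ddot W|^2\bar I.
\]
If $b_\eta\le(\eta-1)/(2\eta)$, then
\[
 2(1-\beta)\theta\ge(1-\beta)\eta\sigma^2\ge\frac{\eta+1}{2}\sigma^2.
\]
The total coefficient of $\dot V^2$ in \eqref{eq:Rlower} is therefore nonnegative, and
\[
 \mathcal R\succeq-\bar c\,\sigma^2H-\bar c\,(\sigma^4\nu^2+\beta^2\nu)\mu\bar I.
\]
Insert this bound into \eqref{eq:identity}. For small $b_\eta$ and $c_\eta$, the coefficient of $H$ is positive and $\sigma\le1/2$. Using $H\succeq\gamma\mu\bar I$, we get
\begin{align*}
 \Phi(W^+)-\gamma(1-\sigma)\mu\bar I
 &\succeq\bigl\{(1-\sigma)\beta\rho(1-\gamma)-\bar c\,(\sigma^2+\sigma^4\nu^2+\beta^2\nu)\bigr\}\mu\bar I\\
 &\succeq\Bigl\{\frac{(1-\gamma)b_\eta}{32}-\bar c\,(c_\eta^2+c_\eta^4+b_\eta^2)\Bigr\}\frac\mu\nu\bar I.
\end{align*}
The expression in braces is positive if first $b_\eta$ and then $c_\eta$ is chosen small. For such a choice we can also ensure $|Z|\le\bar c\,(b_\eta+c_\eta)\sqrt\mu<\sqrt{\gamma\mu}\le\lambda_{\min}(Q)$, so $W^+$ is interior. By (F3), the iterates of $\LS(\eta)$ stay in $\Nb(\gamma)$. Each step has $\sigma_k\ge c_\eta\nu^{-3/4}$, which proves the iteration bound.
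\end{proof}

This bound does not require exact maximization. For $j=0,1,\dots$, test the $\eta$-candidates $(j,\ell)$ with $\rho=1/8$ and $0\le\ell\le2j$, and take the first admissible one. The search succeeds at the latest when $\sigma_{\max}2^{-j}\le c_\eta\nu^{-3/4}$ and $4^{-j}\le b_\eta/\nu$. It finds $\sigma\gtrsim\nu^{-3/4}$ after $O((\log\nu)^2)$ tests and solves no linear system beyond those of \OFAS.

The window cannot be enlarged by more than a constant factor in $\sigma$.

\begin{proposition}[Sharpness for a single iteration]
\label{prop:sharp}
Fix $\gamma,\sigma_{\max}\in(0,1)$ and $\eta>1$. For infinitely many $n$, there are a strictly primal--dual feasible SDP of order $n$ and a point $W\in\Nb(\gamma)$ at which every admissible $\eta$-candidate has $\sigma\lesssim n^{-3/4}$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Comparison with a Refactorized Corrector}

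The next estimate shows that the factor $n$ in Theorem~\ref{thm:ls1} is caused by reusing the factorization. It concerns the reference corrector of \cite[Section~2.4]{YY}, with damping. The argument is the standard one for corrector--predictor methods; compare \cite{LP}.

\begin{proposition}[Window with a second factorization]
\label{prop:two}
There are $b_0,c_0>0$ with the following property. Let $W\in\Nb(\gamma)$, $\eta=1$, and $0\le\sigma\le c_0\nu^{-5/6}$. Then $\widehat W:=W+U$ is interior. If $\widehat D$ is the direction $D^{\rm cen}$ computed at $\widehat W$, then $\widehat W+(b_0/\nu)\widehat D\in\Nb(\gamma)$.
\end{proposition}

\begin{proof}
Here $\bar c$ depends only on $\gamma$. By (F4), $|U|\le\bar c\,c_0\sqrt\mu$, so $\widehat W$ is interior for small $c_0$. For $\beta=0$ and $\eta=1$,
\[
 \mathcal R=\sigma\psi\,\mathcal B(-\dot W,\ddot W)+\psi^2\{\Phi(\ddot W)-\Phi(\dot W)\},\qquad
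 \|\mathcal R\|_F\le\bar c\,\sigma^3\nu^{3/2}\mu.
\]
By (F3), $\widehat W\in\Nb(\gamma-\bar c\,c_0^3/\nu)\subseteq\Nb(\gamma/2)$. Put $\hat\mu:=\mu(\widehat W)$ and $\beta:=b_0/\nu$. In the NT coordinates of $\widehat W$, we have $|\widehat D|\le\bar c\sqrt{\nu\hat\mu}$ and
\[
 \Phi(\widehat W+\beta\widehat D)=(1-\beta)\Phi(\widehat W)+\beta\hat\mu\bar I+\beta^2\Phi(\widehat D)
 \succeq\Bigl(\gamma+\frac{(1-\gamma)b_0-\bar c\,b_0^2-\bar c\,c_0^3}{\nu}\Bigr)\hat\mu\bar I.
\]
Choose first $b_0$ and then $c_0$ small. The corrected point is interior and has average complementarity $\hat\mu$, so (F3) applies.
\end{proof}

A two-factorization method whose steps are at least $c_0\nu^{-5/6}$ thus needs $O(n^{5/6}L)$ factorizations. In the worst case, $\LS(1)$ performs polynomially more factorizations than such a method, although it saves one in every iteration. By Theorem~\ref{thm:lseta}, any fixed amplification removes this loss.

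\section{A Separation That Holds for Every Selection Rule}
\label{sec:speedup}

Theorems~\ref{thm:published} and~\ref{thm:ls1} concern particular selection rules. We now give an example in which no rule for unamplified candidates can match \CAOFAS. Take $N$ copies of the driver with $\lambda=1/4$ and one sensor with input $\sqrt Nz/2$. This list is balanced, and $n=2N+2$.

\begin{theorem}[A polynomial gain for \CAOFAS]
\label{thm:speedup}
On this SDP, the following hold for all large $N$ and all $L\ge\log2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For fixed $\gamma$ and $\sigma_{\max}$, every sequence of admissible $1$-candidates has $K(L)\gtrsim n^{1/4}L$.
\item Let $\gamma=0.01$, $\sigma_{\max}=0.95$, $\eta=1.75$, and $\Delta_\sigma=0.1$, as in the experiments of \cite{YY}. If amplification is always activated and $\beta=1$ is among its damping values, then \CAOFAS{} has $K(L)\lesssim L$.
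\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ and $r$ refer to the driver, which equals $\sqrt h\,I_2$. The normalized products average to $1$, so that of the sensor is $1+N(1-r)$. A candidate is admissible exactly when the driver stays positive definite and
\[
 \gamma\le r^+\le1+(1-\gamma)/N.
\]
The driver obeys \eqref{eq:recursion} with the plus sign and $f=-z/2$. The jet of $f$ is
\[
 \sqrt h\,\Bigl(\frac12,\ \frac14,\ \frac18,\ -\frac3{32},\ \frac{r-1}{2r}\Bigr).
\]
Thus $r^+$ and the factor by which the driver is multiplied are continuous functions of $r$ and the candidate parameters alone.

For (i), suppose that $r\ge1$. Then $U_f\ge\sigma\sqrt h/2$ and $D_f\ge\sigma\psi\sqrt h/32$. Also, \eqref{eq:cubic} gives $U_f^2-2\psi u^2\ge\psi^2h/16$. Hence $E_f\ge\psi^2h/32$ and $r^+\ge1+\sigma^4/128$. Since $r=1$ at $W_0$, we have $r\ge1$ throughout. Every admissible step therefore has $\sigma\le(128/N)^{1/4}$.

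For (ii), consider the amplified candidate with $r=1$, $\sigma=0.1$, and $\beta=1$. Here
\[
 a:=\frac{U_f}{\sqrt h}=\frac\sigma2+\frac\theta4\in(0.0521,0.0523),\qquad
 a':=\frac{U_f+D_f}{\sqrt h}=\frac{\sigma+a^2}2\in(0.0513,0.0514).
\]
The driver is multiplied by $1-a'>0$, and $r^+=1+(a'^2-a^2)/0.9\in(0.99,1)$. By continuity, there is $\delta\in(0,0.1)$, independent of $N$, such that the undamped amplified candidate is admissible for every $\rho$ whenever $|r-1|\le\delta$ and $0.1\le\sigma\le0.1+\delta$.

For large $N$, every iterate has $r\le1+\delta$. If $r\ge1-\delta$, then either $\sigma_{\rm OFAS}>\delta$ or an amplified candidate is accepted. In both cases $\sigma\ge\delta$. If $\gamma\le r\le1-\delta$, then fallback candidates satisfy $r^+=r+\beta(1-r)/8+O(\sigma^2+\beta^2)$. A fixed pair $(m_0,m_0)$ then keeps the driver positive definite and gives $r\le r^+\le1$ on this whole interval. Hence $\sigma\ge\min\{\sigma^{\rm pre},\sigma_{\max}2^{-m_0}\}$. All steps are thus bounded below independently of $N$.
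\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The factor $n$ in the iteration bounds for \OFAS{} and \CAOFAS{} is attained from the standard initial point. Under the longest-step rule, the same candidates have worst-case complexity $\Theta(nL)$ without amplification, for $L_0\le L\le\sqrt n$, and $O(n^{3/4}L)$ with any fixed amplification. This suggests using amplification in the fallback search as well as for large trial steps. The examples are worst-case constructions with unoptimized constants, and they do not conflict with the experiments in \cite{YY}.

Two questions remain open. For the selection rule of \cite{YY}, we proved $\Omega(n)$ iterations for one halving, but not the product bound $\Omega(nL)$ for growing $L$. For $\LS(\eta)$ with $\eta>1$, Proposition~\ref{prop:sharp} concerns a single iteration, so an analysis over many iterations might give an exponent below $3/4$.

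\appendix
\section{Proofs of Technical Results}

\subsection{Prescribing Two Jets}
\label{app:interpolation}

\begin{proof}[Proof of Lemma~\ref{lem:interpolation}]
Regard the nine jet entries of a driver variable as functions of $\lambda$. At $W_0$, they are $-1$, $-2\lambda$, $-4\lambda^2$, and $\lambda-4\lambda^3$. At $W_1$,
\[
 z=-\sigma_*-\lambda(\sigma_*+2\lambda\psi_*)^2,
\]
and the five entries $u,v,w,t,p$ are given by \eqref{eq:jet} with $\mu=\mu_1$. We show that these nine rational functions are linearly independent.

The polynomial $J=1+2\lambda z$ has degree four and is positive at $\lambda=0$ and $\lambda=1/4$. Let $\lambda_0$ be a complex root, of multiplicity $s$. By \eqref{eq:J}, $h(\lambda_0)=1-1/(4\lambda_0)\ne0$. Thus $v,w,t$ have poles of exact orders $3s,5s,7s$ at $\lambda_0$, while $u$ and $p$ have poles of order at most $s$. A vanishing linear combination therefore cannot involve $t$, $w$, or $v$.

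Its part involving $u$ and $p$ has the form $(\alpha+\alpha'h)/J$ and must be a polynomial. Multiplying by $4\lambda$ and using \eqref{eq:J}, we see that $J$ divides $4\lambda\alpha+(4\lambda-1)\alpha'$. Since $\deg J=4$, this forces $\alpha=\alpha'=0$. As $\mu_1\ne0$, the coefficients of $u$ and $p$ vanish. The four remaining polynomials have distinct degrees, which proves independence.

As $\lambda\to0$, we have $z\to-\sigma_*$ and $h\to\mu_1$. For $\lambda$ in some interval $(0,\bar\lambda)$, the driver is therefore positive definite with $r>\gamma$ at $W_1$. The nine functions are independent on this interval as well. Hence it contains nine points at which their evaluation matrix is nonsingular. We take these points as the curvatures.
\end{proof}

\subsection{Sharpness of the Amplified Window}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use variables $x_1,\dots,x_5$. Let $f_1,f_2$ be orthonormal linear forms in $(x_1,x_2)$ whose values at $(1,\gamma^{-1/2})$ are $\hat f:=(1+1/\gamma)^{1/2}$ and $0$, respectively. Take $N$ copies each of $x_1I_2$ and $x_2I_2$, and one copy each of
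\[
 X_3=\begin{pmatrix}x_3&\sqrt N(f_1-\hat f)\\ \sqrt N(f_1-\hat f)&x_3\end{pmatrix},\quad
 X_4=\begin{pmatrix}1&\sqrt Nf_2\\ \sqrt Nf_2&x_4\end{pmatrix},\quad
 X_5=\begin{pmatrix}1&x_3\\ x_3&x_5\end{pmatrix}.
\]
The list is balanced, and $n=4N+6$. Set $(x_1,x_2,x_3)=(1,\gamma^{-1/2},\Lambda)$, where the constant $\Lambda\ge1$ is chosen below. Choose $x_4$ and $x_5$ so that $h_4=h_5=\gamma\mu$. Then
\[
 \mu=\frac{N\hat f^2+\Lambda^2}{2N+3-2\gamma}\longrightarrow\frac{1+1/\gamma}{2}\qquad(N\to\infty).
\]
For large $N$, we have $\gamma\mu<1$, so $W(x)\in\Nb(\gamma)$. The Jacobian is triangular and nonsingular, and Lemma~\ref{lem:reduction} applies.

For $i=1,2$, the jet of $x_i$ is $x_i(-\frac12,-\frac14,-\frac18,\frac3{32},-\frac12)+(0,0,0,0,\mu/(2x_i))$. The jet of $f_2$ is therefore $(0,0,0,0,p)$ with $p=\mu f_2(1,\sqrt\gamma)/2$, which is bounded away from zero. Thus $E_{f_2}=\beta^2\rho^2(1-\sigma)^2p^2$. By \eqref{eq:recursion}, acceptance by $X_4$ requires
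\[
 \beta\le c_1/N
\]
for large $N$, where $c_1$ does not depend on $\Lambda$. Fix $\Lambda\ge1$ with $\Lambda^2\ge c_1\eta\hat f^2/2$.

The derivative of $h_3$ at $x$ is $2\Lambda\,dx_3$, and its quadratic part is $x_3^2-Nf_1^2$. By \eqref{eq:directions}, the jet of $x_3$ is
\[
 u=-\frac\Lambda2,\quad v=\frac{N\hat f^2-\Lambda^2}{4\Lambda},\quad w=O(N),\quad
 t=-\frac{v^2}{2\Lambda}+O(N),\quad p=O(1).
\]
Consider an admissible candidate. We may assume that $\sigma\ge N^{-3/4}$. Then $\theta v\gtrsim N\sigma^2\ge N^{1/4}\sigma$. Uniformly as $N\to\infty$, we have $U_{x_3}=(1+o(1))\theta v$ and $\theta u^2=o(\theta^2v^2)$. Since $\theta\le\eta$, the choice of $\Lambda$ gives
\[
 \beta|D_{x_3}|\le\frac{c_1}N\Bigl\{\frac{\theta^2v^2}{2\Lambda}+O(1+\theta N)\Bigr\}\le\Bigl(\frac14+o(1)\Bigr)\theta v.
\]
The first expression for $E_f$ in \eqref{eq:loss} now yields $E_{x_3}\ge\theta^2v^2/2\gtrsim\sigma^4N^2$ for large $N$. Acceptance by $X_5$ requires $E_{x_3}\le\beta\mu\lesssim1/N$. Therefore $\sigma\lesssim N^{-3/4}$.
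\end{proof}

\end{document}
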